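\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tstop}{T_{\mathrm{stop}}}

\title{Dry-Friction Inertial Dynamics with Hessian-Driven Damping:
Undecidability of Finite-Time Stabilization and the Threshold $\beta\gamma=1$}
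\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a convex quadratic form on $\R^N$, let $\phi(v)=\norm{Bv}_1$ be a
polyhedral dry friction potential, and consider the inclusion
$$
\ddot x(t)+\gamma\dot x(t)+\partial\phi(\dot x(t))
+\nabla f(x(t)+\beta\dot x(t))\ni0,\qquad \gamma>0,\quad\beta\ge0 .
$$
A trajectory is known to stop in finite time when its limiting force is
interior to $\partial\phi(0)$. Adly asked for a complete characterization in
the boundary case. We prove that no effective characterization exists when
$\beta\gamma<1$. For rational $\beta,\gamma$ in this range and any recursively
enumerable set $\mathcal S$, we construct one system with rational data whose
trajectory from $(x_0,v_0+w_0/n)$ stops if and only if $n\in\mathcal S$.
Finite-time stabilization is therefore undecidable, and finite stopping times
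have no computable bound. This covers the classical case $\beta=0$. Finite
convergence of the associated proximal algorithm is undecidable as well. The
behavior changes exactly at $\beta\gamma=1$. For $\beta\gamma\ge1$, a
monotonicity formula shows that every trajectory has finitely many stick-slip
transitions on $[0,+\infty[$, and finite-time stabilization is decidable if
Schanuel's conjecture holds.
\end{abstract}

\tableofcontents

% ============================================================================
\section{Introduction}

Dry friction can bring a mechanical system to rest in finite time, and it can
make an optimization algorithm terminate. The basic question of the theory is
to know when this happens. Adly, Attouch, and Cabot \cite{AAC} proved that a
friction oscillator stops if its limit $x_\infty$ satisfies
$$
-\nabla f(x_\infty)\in\operatorname{int}\partial\phi(0).
$$
Cabot \cite{Cabot} studied the alternative between stopping and exponential
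decay. The interior condition was later used for inertial proximal algorithms
\cite{AA2022} and for explicit Hessian-driven damping \cite{AA2020}.

Our starting point is the recent paper of Adly \cite{Adly} on the implicit
Hessian-driven system
\begin{equation}
\tag{IH$_\beta$}\label{IH}
\ddot x+\gamma\dot x+\partial\phi(\dot x)+\nabla f(x+\beta\dot x)\ni0 .
\end{equation}
It proves finite length, convergence, and stopping under the interior
condition. It also shows that both outcomes occur when the limiting force lies
on the boundary of $\partial\phi(0)$. Its first open problem asks for a
complete characterization of the two cases.

We consider this problem for a convex quadratic $f$ and for
$\phi(v)=\sum_i|\ip{b_i}{v}|$. In mechanical terms, this is a finite linear
structure with Rayleigh damping and finitely many friction elements. The
explicit and implicit Hessian-driven models coincide in this class, so the
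results apply to both.

Our first result is a negative answer for $\beta\gamma<1$
(Theorem~\ref{thm:main}). Given a recursively enumerable set $\mathcal S$ of
positive integers, we construct a rational system, with a Hessian of rank
three, for which
$$
\text{the trajectory from }(x_0,\,v_0+w_0/n)\text{ stops in finite time}
\quad\Longleftrightarrow\quad n\in\mathcal S .
$$
Thus no criterion that an algorithm can check from the data is both necessary
and sufficient, even for one fixed system. The stopping estimate of
\cite{Adly} starts at an unspecified time from which the force stays inside the
friction set. Our result shows that there is no computable a priori
replacement for it. The second result is the same equivalence for the proximal
algorithm of \cite{Adly} (Theorem~\ref{thm:discrete}).

The third result shows that enough Hessian-driven damping removes the
phenomenon (Theorem~\ref{thm:finite}). If $\beta\gamma\ge1$, each trajectory
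consists of finitely many explicit arcs, the last of which lasts forever. No
nondegeneracy assumption is needed. Stopping and non-stopping then both have
finite certificates, which can be checked under Schanuel's conjecture. The same
polynomial
\begin{equation}
\label{Delta}
\Delta(\sigma)=\beta\sigma^2-2\sigma+\gamma
\end{equation}
governs the two regimes. The construction uses decay rates at which $\Delta<0$,
whereas the finiteness proof uses a Lyapunov function whose dissipation has
coefficient $\Delta$.

Undecidability is known for several classes of dynamics. Examples are particle
motion \cite{Moore}, piecewise constant vector fields \cite{AMP}, saturated
linear systems \cite{BBKT}, potential wells \cite{Tao}, and Lyapunov stability
of polynomial fields \cite{Korda}. The closest result is that of Gamarnik and
Katz \cite{GK} on the Skorokhod problem. Our reduction has the same general
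plan as theirs: a clock, a counter machine, and a device that shuts the system
down. Their program is encoded in a nonsymmetric reflection matrix, and this
freedom is absent here. All forces derive from convex potentials, and every
trajectory converges with finite length. We store the computation in
exponentially small velocities and process it by orthogonal projections, which
a self-similar stick-slip oscillation performs in a prescribed order.

Section~\ref{sec:model} relates the model to a dynamics constrained by a cone.
Section~\ref{sec:undec} contains the construction, and
Section~\ref{sec:discrete} adapts it to the algorithm. The case
$\beta\gamma\ge1$ is treated in Section~\ref{sec:finite}. A local lemma is
proved in the appendix.

% ============================================================================
\section{Polyhedral Dry Friction and Cone-Constrained Dynamics}
\label{sec:model}

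\subsection{Model and Stick-Slip Transitions}

The following assumption is in force throughout.

\begin{assumption}
\label{ass}
We have $\gamma>0$, $\beta\ge0$, $f(x)=\frac12\ip{Qx}{x}$, and
$\phi(v)=\norm{Bv}_1$ on $\R^N$. The matrix $Q$ is symmetric positive
semidefinite. The matrix $B$, with rows $b_i$, is injective.
\end{assumption}

By \cite[Theorems 2.6 and 2.9]{Adly}, each initial pair gives a unique global
solution of \eqref{IH}. Its velocity $v=\dot x$ is locally Lipschitz and
integrable, $v(t)\to0$, and $x(t)$ has a limit $x_\infty$.

\begin{definition}
The stopping time is
$\Tstop=\inf\{t\ge0: v=0\text{ on }[t,+\infty[\}$. The \emph{pattern} at time
$t$ is the vector of the signs, in $\{-1,0,1\}$, of the numbers
$\ip{b_i}{v(t)}$. A \emph{transition} is a time near which the pattern is not
constant.
\end{definition}

A mode of stiffness $q$ has the characteristic polynomial
$$
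P_q(s)=s^2+(\gamma+\beta q)s+q .
$$
The letters $c$, $C$, and $\kappa$ denote positive constants whose values may
change.

\subsection{Identification and Reduction to a Cone}

Let $K$ be a polyhedral cone, with polar $K^\circ$ and normal cone
$N_K(v)=K^\circ\cap v^\perp$. We call
\begin{equation}
\label{CP}
\dot z=v,\qquad \dot v+\gamma v+Q(z+\beta v)+\xi=0,\qquad \xi\in N_K(v),
\end{equation}
the \emph{cone problem}. It is a Lipschitz perturbation of a maximally monotone
evolution, so it has a unique global solution when $v(0)\in K$
\cite[Chapter III]{Brezis}. Almost everywhere, $\ip{\xi}{\dot v}=0$. We write
$-\xi$ as a combination of the inward normals of the active constraints, with
nonnegative, measurable, locally bounded multipliers.

The next lemma is a continuous-time form of the finite identification of active
constraints; compare \cite{BM}.

\begin{lemma}
\label{lem:ident}
Let $\psi$ be a polyhedral seminorm or the indicator function of a polyhedral
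cone. Let $p\in\partial\psi(0)$ and $K_p=\{v:\psi(v)=\ip pv\}$. There is
$\kappa>0$ such that, if $\dot v\in g-\partial\psi(v)$ and
$\norm{g(t)-p}\le\kappa$ on an interval, then
$$
\frac d{dt}\dist(v,K_p)\le-\kappa
\qquad\text{almost everywhere on }\{t:v(t)\notin K_p\}.
$$
For the pair $(R\psi,Rp)$, $R>0$, one may take $R\kappa$.
\end{lemma}

\begin{proof}
Hoffman's error bound \cite{Hoffman} gives
$\psi(v)-\ip pv\ge2\kappa\,\dist(v,K_p)$ for some $\kappa>0$. Let $\bar v$ be
the projection of $v$ on $K_p$. For $\xi\in\partial\psi(v)$ we have
$\ip{\xi-p}{v-\bar v}\ge\psi(v)-\ip pv$. Hence
$\ip{g-\xi}{v-\bar v}\le-\kappa\norm{v-\bar v}$.
\end{proof}

We shall also use an averaging observation. If $\dot v\in g-\partial\psi(v)$
and both $v(t)$ and $g(t)$ converge as $t\to+\infty$, then
$p=\lim g$ belongs to $\partial\psi(0)$. Indeed, it suffices to integrate over
$[t,t+1]$ and use $\partial\psi(v)\subseteq\partial\psi(0)$. By
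Lemma~\ref{lem:ident}, $v(t)\in K_p$ for all large $t$.

Large friction thresholds realize the cone problem exactly.

\begin{lemma}
\label{lem:realize}
Let $K$ and $Q$ be rational. Suppose that a coordinate vector $e$ satisfies
$Qe=q_0e$ with $q_0>0$, and that $\norm v\le C\ip ev$ on $K$. Given a bounded
set of initial data in $\R^N\times K$, there exist a rational injective $B$ and
$\bar x\in\Q^N$ such that $\bar x+z$ solves \eqref{IH} for each corresponding
solution $z$ of \eqref{CP}.
\end{lemma}

\begin{proof}
Write $K=\{v:B_0v\ge0\}$ with rational rows $b_i^0$. Since $K$ contains no
line, $B_0$ is injective. For small rational $\theta>0$, the vector
$e-\theta\sum b_i^0$ is nonnegative on $K$. By Farkas' lemma it is a
nonnegative rational combination of the rows. After multiplying the rows by
positive rationals, we may thus assume that $\sum b_i^0=e$.

Take $B=RB_0$ and $\bar x=-Re/q_0$, where $R$ is a large integer. The convex
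function $\tilde\phi=\phi-\ip{Re}{\cdot}$ is nonnegative and vanishes exactly
on $K$. If $x$ solves \eqref{IH}, then $z=x-\bar x$ satisfies
$$
\dot v+\gamma v+Q(z+\beta v)+\partial\tilde\phi(v)\ni0 .
$$
Pairing with $v+\beta\dot v$, as in \cite[Theorem 2.6]{Adly}, shows that
$$
f(z+\beta v)+\tfrac12(1+\beta\gamma)\norm v^2+\beta\tilde\phi(v)
$$
is nonincreasing. Its initial value does not depend on $R$. Hence
$\gamma v+Q(z+\beta v)$ is bounded independently of $R$ and $t$. For large $R$,
Lemma~\ref{lem:ident} with $(\phi,Re)$ shows that $v$ never leaves $K$.
Finally, $\partial\tilde\phi(v)\subseteq N_K(v)$ for $v\in K$.
\end{proof}

In particular, $v(t)\to0$ and $z(t)$ converges for every solution of such a
cone problem.

% ============================================================================
\section{Undecidability of Finite-Time Stabilization for $\beta\gamma<1$}
\label{sec:undec}

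In this section $\beta$ and $\gamma$ are rational and $\beta\gamma<1$. Set
$\sigma_c=\gamma/(1+\sqrt{1-\beta\gamma})$. Then $\Delta(\sigma_c)=0$ and
$\Delta<0$ on $]\sigma_c,\gamma]$. For $q\in\,]\sigma_c^2,\gamma^2[$, the
inequality $\Delta(\sqrt q)<0$ shows that the roots of $P_q$ are
$$
-\sigma_q\pm i\omega_q,\qquad
\sigma_q=\frac{\gamma+\beta q}2\in[\sigma_c,\gamma[,\qquad\omega_q>0 .
$$
We have $\sigma_q>\sigma_c$ if $\beta>0$. As $q\downarrow\sigma_c^2$, we have
$\sigma_q\to\sigma_c$ and $\omega_q\to0$.

We construct a cone problem with four blocks. A \emph{memory} holds the
configuration of a machine, and a \emph{clock} updates it once per cycle. If
the machine halts, an \emph{alarm} is set in motion. The alarm eventually
touches a \emph{brake}, which stops the whole system.

Most computations use the rescaled variables $e^{\gamma t}z$ and
$e^{\gamma t}v$, for which the viscous term disappears from \eqref{CP}. A
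rescaled velocity coordinate with zero stiffness is changed only by the
reaction. For a coordinate of stiffness $q$, the rescaled position $Z$,
velocity $U$, and force $F$ satisfy
\begin{equation}
\label{ZF}
\dot Z=\gamma Z+U,\qquad F=-q(Z+\beta U).
\end{equation}
Without reaction, $\dot U=F$. The matrix $A_q$ of this linear system for
$(Z,U)$ has the eigenvalues $\gamma-\sigma_q\pm i\omega_q$.

\subsection{Counter Machines and Projections}

A counter machine has states $1,\dots,H$ and finitely many counters with
nonnegative integer values. The state $H$ is the halting state. Every other
state $s$ carries one of two instructions. An \emph{increment} adds one to the
counter $i(s)$ and goes to a state $s'$. A \emph{test} goes to $s'$ if the
counter $i(s)$ is zero, and otherwise decrements it and goes to $s''$. Let
$\mathcal S$ be a recursively enumerable set of positive integers. There is a
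machine which, started in state $1$ with counters $(n,0,\dots,0)$, halts if and
only if $n\in\mathcal S$ \cite{Minsky}. We fix such a machine.

We use a piecewise linear encoding, as is customary for neural networks
\cite{SS}. A configuration is a vector $w=(\pi,\chi)$, where $\pi$ is the
coordinate vector of the current state and $\chi$ lists the counters. Let $w_n$
be the initial configuration. For any real $w$, put
$o_s=(\pi_s-\chi_{i(s)})_+$ and define $\Phi(w)=(\pi^+,\chi^+)$ by
\begin{align*}
\pi^+&=\sum_{s\text{ increment}}\pi_se_{s'}
+\sum_{s\text{ test}}\bigl(o_se_{s'}+(\pi_s-o_s)e_{s''}\bigr),\\
\chi^+&=\chi+\sum_{s\text{ increment}}\pi_se_{i(s)}
-\sum_{s\text{ test}}(\pi_s-o_s)e_{i(s)} .
\end{align*}
The map $\Phi$ is positively homogeneous, does not depend on $\pi_H$, and
performs one step of the machine. After the halting configuration, $\pi$ is
zero forever. Thus the coordinate $\pi_H$ of $\Phi^k(w_n)$ is $1$ if the
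machine halts at step $k$, and is $0$ otherwise.

Let $\Pi_a$ be the orthogonal projection on the half-space
$\{W:\ip aW\le0\}$. Factorizations of linear contractions into projections are
classical; see \cite{Oikhberg}. We need the following elementary rational
version.

\begin{lemma}
\label{lem:proj}
There exist $N_0$, $\theta>0$, and nonzero vectors
$a_1,\dots,a_J\in\Q^{N_0}$, which include all coordinate vectors and their
opposites, such that
$$
\Pi_{a_J}\cdots\Pi_{a_1}(w,0)=(\theta\Phi(w),0)\qquad\text{for every real }w.
$$
\end{lemma}

\begin{proof}
The map $\Pi_{-a}\Pi_a$ is the projection on $a^\perp$. Using an orthogonal
rational basis of the orthogonal complement, we obtain the projection on any
rational subspace. In particular, we can erase any coordinate. The map
$\Pi_{-e_i}$ replaces a coordinate by its positive part.

Let $A$ be a rational matrix and let $\rho>\norm A^2$ be an integer. Rational
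diagonalization of quadratic forms and the four-square theorem give a rational
matrix $\tilde A$ with $A^{\!\top}A+\tilde A^{\!\top}\tilde A=\rho\,\Id$. The
projection of $(w,0,0)$ on the subspace $\{(y,Ay,\tilde Ay)\}$ is then
$(w,Aw,\tilde Aw)/(1+\rho)$. Erasing the first and third blocks leaves
$(0,Aw,0)/(1+\rho)$.

Now $\Phi$ consists of a rational linear map, some positive parts, and a second
rational linear map. Apply the preceding operation from the first block to the
second, and take the positive parts. Then apply it from the second block back
to the first, with a fourth auxiliary block. Each coordinate is erased at some
stage.
\end{proof}

We denote by $a_0\in\Q^{N_0}$ the coordinate vector of $\pi_H$.

\subsection{A Self-Similar Clock}

Let $m=2J+3$, $u_j=-1+2j/m$, and $0<\eps<1$. In $\R^3$, with coordinates
$V=(U,V_2,V_3)$ and first coordinate vector $e_U$, set
$$
r_j=\Bigl(u_j,\ \eps,\ \eps^2\bigl(u_j+\tfrac12(u_j^2-1)\bigr)\Bigr)
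\quad(0\le j\le m),\qquad \Sigma V=(-U,V_2,-V_3).
$$
Note that $\Sigma r_0=r_m$. Let $K_0$ be the cone generated by the vectors
$r_j$ and $\Sigma r_j$. Its section is a convex polygon with $2m$ vertices,
lying on two arcs of parabolas. For $1\le j\le m$, define
$$
\ell_j(V)=V_3-\eps^2\alpha_jU+\frac\eps2(1+u_{j-1}u_j)V_2,
\qquad\alpha_j=\frac{2j-1}m .
$$
Then $\ell_j(r_i)=\frac{\eps^2}2(u_i-u_{j-1})(u_i-u_j)$, and $K_0$ is given by
the inequalities $\ell_j\ge0$ and $\ell_j\circ\Sigma\ge0$. The facet
$\ell_j=0$ is spanned by $r_{j-1}$ and $r_j$. On $K_0$ we have
$\eps|U|\le V_2$, with equality only on the rays of $r_0$ and $r_m$.

Let $\xi_*=e_U-r_m/\norm{r_m}^2$, which is the component of $e_U$ orthogonal to
$r_m$. A generator $r=(u,\eps,\eps^2y)\ne r_m$ has $u\le1-2/m$ and
$|u-y|\le1/2$. For small $\eps$, therefore,
\begin{equation}
\label{xistar}
\norm{r_m}^2\ip{\xi_*}{r}=\eps^2(u-1)+\eps^4(u-y)<0 .
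\end{equation}

Fix a rational $q\in\,]\sigma_c^2,\gamma^2[$. Let $(Z^0,V^0)$, with force
$F^0$, be the solution of \eqref{ZF} and
\begin{equation}
\label{clock}
\dot V\in Fe_U-N_{K_0}(V),\qquad V(0)=r_0,\qquad F(0)=0 .
\end{equation}
This solution visits the facets of $K_0$ in cyclic order.

\begin{lemma}
\label{lem:clock}
For small $\eps$, there exist $0=t_0<t_1<\dots<t_m<T/2$ and $\Lambda>1$ with the
following properties. The force $F^0$ is positive on $]0,T/2[$. The point $V^0$
lies in the relative interior of the facet $\ell_j=0$ on $]t_{j-1},t_j[$, and
on the open ray of $r_m$ on $[t_m,T/2]$. Moreover,
\begin{equation}
\label{selfsim}
(Z^0,V^0)(t+T/2)=\sqrt\Lambda\,(-Z^0,\Sigma V^0)(t),
\qquad \log\Lambda<(\gamma-\sigma_c)T .
\end{equation}
\end{lemma}

\begin{proof}
For $j\le m$, let $d_j$ be the projection of $e_U$ on $\ker\ell_j$:
$$
d_j=e_U+\eps^2\alpha_j\frac{\nabla\ell_j}{\norm{\nabla\ell_j}^2}
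=\bigl(1+O(\eps^4),\,O(\eps^3),\,O(\eps^2)\bigr).
$$
Let $d_{m+1}=r_m/\norm{r_m}^2$. Define a polygonal path $\mathcal V(s)$ from
$r_0$ as follows. For $j=1,\dots,m$, it has velocity $d_j$ until it meets the
ray of $r_j$, which happens at $s=2j/m+O(\eps^2)$. Afterwards it has velocity
$d_{m+1}$. Since $\alpha_j>0$ and \eqref{xistar} holds, we have
$e_U-\mathcal V'(s)\in N_{K_0}(\mathcal V(s))$. Hence $V=\mathcal V(s)$ with
$\dot s=F$ solves \eqref{clock} as long as $F\ge0$. During this time,
\begin{equation}
\label{UF}
\dot U=\mu F,\qquad
\dot F=(\gamma-\beta q\mu)F-q(1-\beta\gamma)U,\qquad (U,F)(0)=(-1,0).
\end{equation}
Here $\mu$ takes the successive values
$$
\ip{d_j}{e_U}=1-\eps^4\alpha_j^2+O(\eps^6)\quad(j\le m),
\qquad\ip{d_{m+1}}{e_U}=(1+\eps^2+\eps^4)^{-1}.
$$
These values are strictly decreasing for small $\eps$, and they tend to $1$ as
$\eps\to0$.

For $\mu\equiv1$, the function $F$ is a positive multiple of
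$e^{(\gamma-\sigma_q)t}\sin\omega_qt$, and
$U(\pi/\omega_q)=e^{(\gamma-\sigma_q)\pi/\omega_q}>1$. As $\eps\to0$, the
solution of \eqref{UF} and its derivative converge uniformly to those of this
linear problem, whose force has simple zeros. So $F$ is positive up to a first
zero $T/2\to\pi/\omega_q$, and
$\sqrt\Lambda:=U(T/2)\to e^{(\gamma-\sigma_q)\pi/\omega_q}$. The last ray is
reached when $U=1+O(\eps^2)$, hence before $T/2$. At time $T/2$ we have $F=0$
and $V=\sqrt\Lambda\,\Sigma r_0$. Symmetry, homogeneity, and uniqueness give
the identity in \eqref{selfsim}.

If $\beta>0$, then $(\log\Lambda)/T\to\gamma-\sigma_q<\gamma-\sigma_c$. If
$\beta=0$, then \eqref{UF} shows that
$e^{-\gamma t}(\mu F^2-\gamma UF+qU^2)$ is constant while $\mu$ is constant. It
drops strictly at $t_1,\dots,t_m$. Comparing the times $0$ and $T/2$ gives
$\log\Lambda<\gamma T/2=(\gamma-\sigma_c)T$.
\end{proof}

We fix a rational $\eps$ for which the lemma holds and
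$q>\sigma_c^2(1+3\eps^2)$.

\subsection{Exact Simulation of One Step}

We attach the memory $W\in\R^{N_0}$ to every second facet. Consider locally
Lipschitz functions satisfying \eqref{ZF} and
\begin{equation}
\label{machine}
\begin{gathered}
\dot V\in Fe_U-N_{K_0}(V)+\sum_{i=0}^J\nu_i\nabla\ell_{2i+2},
\qquad \dot W=-\sum_{i=0}^J\nu_ia_i,\\
0\le\nu_i\ \perp\ \ell_{2i+2}(V)+\vartheta_i-\ip{a_i}W\ge0 .
\end{gathered}
\end{equation}
The symbol $\perp$ means that the product is zero. We take $\vartheta_i=0$ for
$i\ge1$, while $\vartheta_0$ is an arbitrary nonnegative continuous function.
The memory perturbs the clock, but its own update is exact.

\begin{proposition}
\label{prop:cycle}
For each $\tau\in\,]0,1[$ there is $\delta>0$, independent of $\vartheta_0$,
with the following property. Suppose that $V(0)=r_0$, $|F(0)|\le\delta$, and
$\norm{W(0)}\le\delta$. Then $\norm W$ is nonincreasing, $\norm V\le C$ on
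$[0,T+1]$, and there are $\tilde T,\tilde\Lambda$ within $\tau$ of $T,\Lambda$
such that
$$
V(\tilde T)=\tilde\Lambda r_0,\qquad F(\tilde T)=0,\qquad
W(\tilde T)=\Pi_{a_J}\cdots\Pi_{a_1}\bigl(W(0)-\iota a_0\bigr),
\qquad\iota=\int_0^{\tilde T}\nu_0\,dt .
$$
If $\ip{a_0}{W(0)}\le0$, then $\iota=0$. If $\ip{a_0}{W(0)}>0$ and
$\vartheta_0=0$ on $[0,\tilde T]$, then $\iota>0$.
\end{proposition}

\begin{proof}
\emph{Comparison with the clock.} Complementarity gives
$\frac12\frac d{dt}\norm W^2=-\sum\nu_i(\ell_{2i+2}(V)+\vartheta_i)\le0$.
Together with the monotonicity of $N_{K_0}$, it also gives
\begin{equation}
\label{compare}
\frac12\frac d{dt}\bigl(\norm{V-V^0}^2+\norm W^2\bigr)
\le(F-F^0)(U-U^0)-\sum_i\nu_i\bigl(\ell_{2i+2}(V^0)+\vartheta_i\bigr).
\end{equation}
The last sum is nonnegative. By \eqref{ZF} and Gronwall's inequality,
\begin{equation}
\label{close}
|Z-Z^0|+\norm{V-V^0}+|F-F^0|\le C\delta\qquad\text{on }[0,T+1].
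\end{equation}

\emph{The projections.} Fix a small $\tau_1\in\,]0,t_1[$ with
$T/2+t_m<T-2\tau_1$. On $[0,T+\tau_1]$, the function $\ell_{2i+2}(V^0)$
vanishes exactly on $[t_{2i+1},t_{2i+2}]$. Choose disjoint open intervals
$I_i\subset\,]0,T/2[$ around these segments. If $\nu_i>0$, then
$\ell_{2i+2}(V)\le\norm{a_i}\delta$. Hence, for small $\delta$, \eqref{close}
shows that $\nu_i$ vanishes on $[0,T+\tau_1]\setminus I_i$. On $I_i$ the memory
moves only in the direction $-a_i$, so
$\int_{I_i}\nu_i\le2\delta/\norm{a_i}$.

We claim that $\ell_j(V)$, with $j=2i+2$, vanishes at some time of $I_i$. Fix a
segment $[s_1,s_2]\subset\,]t_{j-1},t_j[$. By \eqref{close}, on this segment
$F\ge c>0$ and the other facets of $K_0$ are inactive. If $\ell_j(V)>0$
throughout, then $N_{K_0}(V)=\{0\}$ there, and
$$
\ell_j(V(s_2))-\ell_j(V(s_1))
=-\eps^2\alpha_j\int_{s_1}^{s_2}F\,dt
+\norm{\nabla\ell_j}^2\int_{s_1}^{s_2}\nu_i\,dt .
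$$
The left-hand side and the last term are $O(\delta)$. This is impossible for
small $\delta$, which proves the claim.

On $I_i$, the number $\ip{a_i}W$ is nonincreasing, and it can decrease only
while it is nonnegative. If it is initially nonpositive, $W$ therefore does not
move. Otherwise it stays nonnegative, and it is at most $\vartheta_i$ at the
time given by the claim. When $\vartheta_i=0$, the effect of $I_i$ is thus
exactly $\Pi_{a_i}$. This proves the assertions on $W$ and $\iota$.

\emph{Return to the initial ray.} On $[T-2\tau_1,T+\tau_1]$, all the $\nu_i$
vanish and $\ip V{r_0}>0$. Let $V^\perp$ be the component of $V$ orthogonal to
$r_0$. Then $V-V^\perp\in K_0$. As long as $F\le0$, it follows that
$$
\frac12\frac d{dt}\norm{V^\perp}^2\le F\ip{e_U}{V^\perp}
=|F|\ip{\Sigma\xi_*}{V}\le-\kappa|F|\,\norm{V^\perp}.
$$
The last inequality follows from \eqref{xistar} by writing $V$ as a nonnegative
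combination of generators. For small $\delta$ we have $F\le-c$ on
$[T-2\tau_1,T-\tau_1]$, $F(T+\tau_1)>0$, and
$V^\perp(T-2\tau_1)=O(\delta)$. Hence $V^\perp$ vanishes from time $T-\tau_1$
until the next zero $\tilde T<T+\tau_1$ of $F$. By \eqref{close},
$V(\tilde T)=\tilde\Lambda r_0$ with
$|\tilde\Lambda-\Lambda|\le C(\tau_1+\delta)$. It remains to choose $\tau_1$,
and then $\delta$, small enough.
\end{proof}

\subsection{The Alarm and the Brake}

By \eqref{selfsim}, we can choose rational numbers $\sigma_0$ and then
$q'\in\,]\sigma_c^2,\gamma^2[$ such that
\begin{equation}
\label{rates}
\sigma_c\le\sigma_{q'}<\sigma_0<\gamma-\frac{\log\Lambda}T,
\qquad (T+1)\,\omega_{q'}<\pi .
\end{equation}
The brake will decay at the rate $\sigma_0$, which lies between the rates of
the alarm and of the clock.

The alarm has rescaled velocity $V'=(U',V_2')$ in the cone
$K'=\{\eps'|U'|\le V_2'\}$, where $0<\eps'<1$. Its variables $Z',F'$ obey
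\eqref{ZF} with stiffness $q'$, and
\begin{equation}
\label{alarm}
\dot V'\in(F',0)-N_{K'}(V')+\nu_0\,(-\eps',1).
\end{equation}
A single short impulse, however small, makes it decay more slowly than the
brake.

\begin{lemma}
\label{lem:alarm}
The following holds for small $\eps'$. Suppose that $(Z',V')$ vanishes at a
time $s_0$, and that $\nu_0\ge0$ has positive integral and vanishes outside
$[s_0,s_0+T+1]$. Then $e^{-(\gamma-\sigma_0)t}U'(t)$ is unbounded.
\end{lemma}

\begin{proof}
On $[s_0,s_0+T+1]$, the solution without the normal cone is
$$
V_2'(t)=\int_{s_0}^t\nu_0(s)\,ds,\qquad
(Z',U')(t)=-\eps'\int_{s_0}^te^{(t-s)A_{q'}}(0,1)\,\nu_0(s)\,ds .
$$
It satisfies $|U'|\le C\eps'V_2'$. For small $\eps'$ it stays in $K'$, so it is
the solution of \eqref{alarm}. By the last condition in \eqref{rates}, the
vectors $e^{sA_{q'}}(0,1)$, $0\le s\le T+1$, lie in an open half-plane bounded
by a line through the origin. Hence $(Z',U')\ne0$ at time $s_0+T+1$.

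At later times, the reaction is orthogonal to $\dot V'$, so
$F'\dot U'=\norm{\dot V'}^2\le F'^2$. Pairing \eqref{alarm} with
$(\operatorname{sgn}F',\eps')\in K'$ gives
$(1+\eps'^2)\norm{\dot V'}^2\ge F'^2$. Thus $\dot U'=\mu(t)F'$ with
$(1+\eps'^2)^{-1}\le\mu\le1$, and $(Z',U')$ solves a linear system with matrix
$A_{q'}+O(\eps'^2)$.

Use a Euclidean norm in which $e^{tA_{q'}}$ is a similarity. The norm of the
unscaled pair $e^{-\gamma t}(Z',U')$ has logarithmic derivative
$-\sigma_{q'}+O(\eps'^2)$. For small $\eps'$, this pair tends to zero but is
not $O(e^{-\sigma_0t})$. If its velocity component were $O(e^{-\sigma_0t})$,
integration from $+\infty$ would give the same bound for its position
component, a contradiction.
\end{proof}

Fix such a rational $\eps'$ with $q'>\sigma_c^2(1+3\eps'^2)$. Set
$$
\sigma_1=\frac{\gamma-\sigma_0}{1-\beta\sigma_0},\qquad q_0=\sigma_0\sigma_1 .
$$
Then $P_{q_0}(s)=(s+\sigma_0)(s+\sigma_1)$, and $0<\sigma_1<\sigma_0$ because
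$\Delta(\sigma_0)<0$.

We now define the full system. Let $K$ be the set of
$(Y,V,W,V')\in\R\times\R^3\times\R^{N_0}\times\R^2$ such that
\begin{equation}
\label{K}
\begin{gathered}
V\in K_0,\qquad V'\in K',\qquad
\ip{a_i}W\le\ell_{2i+2}(V)\quad(1\le i\le J),\\
\ip{a_0}W\le\ell_2(V)+V_2'-\eps'U',\qquad V_2\le Y,\qquad V_2'\le Y .
\end{gathered}
\end{equation}
Let $Q$ be diagonal, with entries $q_0,q,q'$ at the coordinates $Y,U,U'$ and
zeros elsewhere. Since the $a_i$ include all signed coordinate vectors, every
coordinate is bounded by $CY$ on $K$. Hence Lemma~\ref{lem:realize} applies.

We use subscripts for the unscaled components of a solution of \eqref{CP}. The
brake satisfies
\begin{equation}
\label{brake}
\ddot z_Y+(\sigma_0+\sigma_1)\dot z_Y+\sigma_0\sigma_1z_Y=\nu_*\ge0,
\end{equation}
where $\nu_*$ is the sum of the multipliers of the last two constraints in
\eqref{K}. If the brake starts on its fast mode, any push stops the system.

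\begin{proposition}
\label{prop:brake}
Suppose that $v_Y(0)=M>0$ and $z_Y(0)=-M/\sigma_0$. Then the solution stops in
finite time if and only if $\nu_*$ is not zero almost everywhere.
\end{proposition}

\begin{proof}
If $\nu_*=0$, then $v_Y=Me^{-\sigma_0t}$ never vanishes. Suppose that
$\nu_*\ne0$. The function $\rho=v_Y+\sigma_0z_Y$ satisfies $\rho(0)=0$ and
$\dot\rho+\sigma_1\rho=\nu_*$. So $\rho\ge ce^{-\sigma_1t}$ for large $t$.
Since $\frac d{dt}(e^{\sigma_0t}z_Y)=e^{\sigma_0t}\rho$ and
$\sigma_0>\sigma_1$, the nondecreasing function $z_Y$ becomes positive. The
limiting force $p=-Qz_\infty$ therefore has $p_Y<0$.

By the observation following Lemma~\ref{lem:ident}, $p\in K^\circ$ and
$v(t)\in K\cap p^\perp$ for large $t$. Assume that the motion does not stop.
Then this face is not $\{0\}$, so
$$
0=\max\{\ip pv:v\in K,\ v_Y=1\}=p_Y+\frac{|p_U|}\eps+\frac{|p_{U'}|}{\eps'} .
$$
In particular $(p_U,p_{U'})\ne0$. If $p_U\ne0$, the clock block of every $v$ in
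the face equals $v_Yr/\eps$, where $r$ is $r_m$ or $r_0$ according to the sign
of $p_U$. If $p_{U'}\ne0$, its alarm block equals
$v_Y(\operatorname{sgn}p_{U'}/\eps',1)$. Let $a$ be the vector with $a_Y=1$,
with these values in the blocks so determined, and with zeros elsewhere. Then
$a\in K\cap p^\perp$, and on this face
$$
\ip av=\norm a^2v_Y,\qquad\ip{Qa}v=\lambda\norm a^2v_Y,
\qquad\lambda=\ip{Qa}a/\norm a^2 .
$$
The conditions $q>\sigma_c^2(1+3\eps^2)$ and $q'>\sigma_c^2(1+3\eps'^2)$ give
$\lambda>\sigma_c^2$. Also $\lambda\le\norm Q<\gamma^2$. Thus $P_\lambda$ has
no real root.

The function $y(t)=\int_t^\infty v_Y$ is positive. Pair \eqref{CP} with $a$ and
use $\ip a\xi\le0$ and $\ip ap=0$. For large $t$ we obtain
\begin{equation}
\label{sturm}
\ddot y+(\gamma+\beta\lambda)\dot y+\lambda y\le0 .
\end{equation}
The quotient $s=\dot y/y$ then satisfies
$\dot s\le-P_\lambda(s)\le-c(1+s^2)$. This cannot hold on a half-line.
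\end{proof}

\subsection{Stopping Sets}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $\gamma>0$ and $\beta\ge0$ be rational, with $\beta\gamma<1$. Let
$\mathcal S$ be a recursively enumerable set of positive integers. There exist
$N$, rational matrices $Q,B$ satisfying Assumption~\ref{ass}, with $Q$ diagonal
of rank three, and $x_0,v_0,w_0\in\Q^N$ with the following property. For every
$n\ge1$, the solution of \eqref{IH} with
$$
x(0)=x_0,\qquad\dot x(0)=v_0+\frac1n\,w_0
$$
satisfies $\Tstop<+\infty$ if and only if $n\in\mathcal S$. If
$n\notin\mathcal S$, it has infinitely many transitions.
\end{theorem}

\begin{proof}
By \eqref{rates}, we can choose $0<\tau<\min\{1,T/2,\Lambda-1\}$ such that
\begin{equation}
\label{tau}
\log(\Lambda+\tau)<(\gamma-\sigma_0)(T-\tau).
\end{equation}
Let $\delta$ be a small rational number given by
Proposition~\ref{prop:cycle}. Consider \eqref{CP} on the cone \eqref{K}, with
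$$
v(0)=\Bigl(M,\ r_0,\ \frac\delta{2n}(w_n,0),\ 0\Bigr),\qquad
z_Y(0)=-\frac M{\sigma_0},\qquad z_U(0)=\beta,
$$
and all other initial positions zero. The integer $M$ is chosen below. We have
$F(0)=0$ and $\norm{W(0)}\le\delta$. Since $\ell_{2i+2}(r_0)>0$, we have
$v(0)\in K$ for small $\delta$. These velocities are bounded and have the form
$v_0+w_0/n$. By Lemma~\ref{lem:realize}, it suffices to prove the theorem for
this cone problem.

Take any solution of \eqref{machine} with these initial values. The system is
homogeneous, $\tilde\Lambda>1$, and $\norm W$ does not increase. So
Proposition~\ref{prop:cycle} applies to the successive cycles $k=0,1,\dots$.
Since $\Phi$ ignores $\pi_H$, Lemma~\ref{lem:proj} shows that $W$ is a positive
multiple of $(\Phi^k(w_n),0)$ at the start of cycle $k$. Consequently $\nu_0$
vanishes during cycle $k$ unless the machine halts at step $k$. By
\eqref{tau},
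\begin{equation}
\label{M}
V_2(t)\le Me^{(\gamma-\sigma_0)t}\qquad(t\ge0)
\end{equation}
for an integer $M$ independent of $n$ and $\vartheta_0$. This defines $M$.

Suppose that $n\notin\mathcal S$. Solve \eqref{machine} with $\vartheta_0=0$,
which is a rescaled cone problem for $(V,W)$ alone. Then $\nu_0=0$ at all
times. Complete this solution by an alarm at rest and by
$v_Y=Me^{-\sigma_0t}$. By \eqref{M}, the result solves the full cone problem.
By uniqueness it is the solution, and it never stops. It enters and leaves the
facet $\ell_1=0$ in each cycle.

Suppose that $n\in\mathcal S$, and assume that $\nu_*=0$. Then the rescaled
solution satisfies \eqref{machine} and \eqref{alarm}, with
$\vartheta_0=V_2'-\eps'U'\ge0$. The multiplier $\nu_0$ vanishes outside the
halting cycle, so the alarm is at rest when this cycle begins. If $\nu_0$
vanished in this cycle too, the alarm would stay at rest and $\vartheta_0$
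would be zero. The last assertion of Proposition~\ref{prop:cycle} excludes
this. Hence Lemma~\ref{lem:alarm} applies, and it contradicts
$$
\eps'|U'|\le V_2'\le Y=Me^{(\gamma-\sigma_0)t}.
$$
So $\nu_*\ne0$, and the solution stops by Proposition~\ref{prop:brake}.
\end{proof}

Taking for $\mathcal S$ the halting set gives two consequences.

\begin{corollary}
For all rational $\gamma>0$ and $\beta\ge0$ with $\beta\gamma<1$, there is a
fixed rational system satisfying Assumption~\ref{ass} such that:
\begin{enumerate}
\item[\textup{(i)}] no algorithm decides from rational initial data whether
$\Tstop<+\infty$;
\item[\textup{(ii)}] no computable function of the rational initial data bounds
$\Tstop$ whenever it is finite.
\end{enumerate}
\end{corollary}

\begin{proof}
Assertion (i) is immediate. Suppose that the machine halts at step $k$. The
solution built above for $n\notin\mathcal S$ is still valid during the first
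$k$ cycles, so $\Tstop\ge kT/2$. A computable bound for $\Tstop$ would bound
$k$ and decide $\mathcal S$.
\end{proof}

% ============================================================================
\section{Undecidability of Finite Convergence of the Discrete Iterates}
\label{sec:discrete}

For a quadratic $f$, the proximal algorithm \textsc{IH-IPGDF} of \cite{Adly}
reads
\begin{equation}
\label{algo}
\frac{v_{k+1}-v_k}h+\gamma v_{k+1}+\partial\phi(v_{k+1})+Q(x_k+\beta v_k)\ni0,
\qquad x_{k+1}=x_k+hv_{k+1}.
\end{equation}
If $h$ is below a positive threshold depending only on $\gamma$, $\beta$, and
$\norm Q$, the discrete energy is nonincreasing, $v_k\to0$, and $x_k$ converges
\cite[Proposition 4.2, Theorems 4.4 and 4.6]{Adly}. The construction tolerates
the discretization error because the clock returns to its initial ray in each
cycle and the projections remain exact.

\begin{theorem}
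\label{thm:discrete}
Let $\beta$, $\gamma$, and $\mathcal S$ be as in Theorem~\ref{thm:main}. For
every sufficiently small rational $h>0$, there are rational data
$Q,B,x_0,v_0,w_0$ as in that theorem such that the sequence \eqref{algo} issued
from $(x_0,v_0+w_0/n)$ is eventually constant if and only if
$n\in\mathcal S$.
\end{theorem}

\begin{proof}
We keep the cone $K$ and the form of the initial data, and we replace $q_0$ by
$q_0^h=q_0/(1+h\sigma_0)$. The constants $\eps'$, $\delta$, and $M$ are fixed
before $h$. We check the four ingredients of the preceding proof.

\emph{Reduction to the cone.} Suppose that
$(v_{k+1}-v_k)/h\in g_k-\partial\psi(v_{k+1})$ and $\norm{g_k-p}\le\kappa$. The
inequality proved in Lemma~\ref{lem:ident} and the convexity of the distance
give
$$
\dist(v_{k+1},K_p)\le\bigl(\dist(v_k,K_p)-h\kappa\bigr)_+ .
$$
The proof of the discrete energy inequality in \cite{Adly} uses only that the
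friction potential is convex, nonnegative, and zero at the origin. It therefore
applies to $\tilde\phi$. Hence Lemma~\ref{lem:realize} and the averaging
observation hold for \eqref{algo}.

\emph{One cycle.} Rescale by $(1+h\gamma)^k$. We obtain \eqref{machine} and
\eqref{alarm} with difference quotients, with forces at index $k$, and with
constraints and multipliers at index $k+1$. Also
$Z_{k+1}=Z_k+h(\gamma Z_k+U_{k+1})$. Complementarity gives
$\ip{W_{k+1}-W_k}{W_{k+1}}\le0$, so $\norm{W_k}$ is nonincreasing. Set
$$
E_k=\bigl(Z_k-Z^0(kh),\ V_k-V^0(kh),\ W_k\bigr)
$$
and pair $E_{k+1}-E_k$ with $E_{k+1}$. The discrete reactions contribute a
nonpositive amount, as in \eqref{compare}. The bounded reaction
$\xi^0(t)\in N_{K_0}(V^0(t))$ of the reference clock contributes
$$
\int_{kh}^{kh+h}\ip{\xi^0(t)}{V_{k+1}-V^0(kh+h)}\,dt
\le\int_{kh}^{kh+h}\ip{\xi^0(t)}{V^0(t)-V^0(kh+h)}\,dt\le Ch^2 .
$$
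Therefore
$\norm{E_{k+1}}^2-\norm{E_k}^2\le Ch(\norm{E_k}^2+\norm{E_{k+1}}^2)+Ch^2$, and
\eqref{close} holds at the nodes when $h\le\delta^2$.

A positive multiplier $\nu_{i,k+1}$ implies $\ip{a_i}{W_{k+1}}\ge0$, so the
memory never overshoots the hyperplane. The argument for the projections thus
holds with sums in place of integrals. In the last part of the cycle,
$\norm{V_{k+1}^\perp}\le(\norm{V_k^\perp}-\kappa h|F_k|)_+$ when $F_k\le0$. We
end the cycle at the first index with $kh\ge T-\tau_1$ and $F_k\ge0$. There
$V_k=\tilde\Lambda r_0$ and $0\le F_k\le Ch\le\delta$. This is the hypothesis
of Proposition~\ref{prop:cycle} for the next cycle.

\emph{The alarm.} The response to a discrete impulse differs by $O(h)$ from
$e^{sA_{q'}}(0,1)$, uniformly for $s\in[0,T+1]$. It stays in the same open
half-plane, so the first part of the proof of Lemma~\ref{lem:alarm} is
unchanged. After the impulse, the increment $d=V'_{k+1}-V_k'$ satisfies
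$$
\frac{h^2F_k'^2}{1+\eps'^2}\le\norm d^2\le hF_k'\,(U'_{k+1}-U'_k).
$$
The first inequality is obtained as before, and the second by testing the
normal cone with $V_k'$. Hence $U_{k+1}'-U_k'=h\mu_kF_k'$ with
$(1+\eps'^2)^{-1}\le\mu_k\le1$. The transition matrix of $(Z',U')$ is
$\Id+hA_{q'}+O(h\eps'^2+h^2)$. Thus the decay rate of the alarm is
$\sigma_{q'}+O(\eps'^2+h)$, and the lemma follows.

\emph{The brake.} Let $D$ be the backward difference quotient, with
$Dz_0=v_0$, and put
$$
P_\lambda^h(s)=s^2+\gamma s+\lambda(1+\beta s)(1-hs).
$$
Equation \eqref{brake} becomes $P^h_{q_0^h}(D)z_Y=\nu_*$. By the choice of
$q_0^h$,
$$
P^h_{q_0^h}(s)=(1-h\beta q_0^h)(s+\sigma_0)(s+\sigma_1^h),
\qquad\sigma_1^h=\sigma_1+O(h).
$$
Without a push, $v_{Y,k}=M(1+h\sigma_0)^{-k}$. After a push,
$(D+\sigma_0)z_{Y,k}\ge c(1+h\sigma_1^h)^{-k}$, and $z_Y$ becomes positive. If
the sequence did not stop, the proof of Proposition~\ref{prop:brake} would give
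a positive sequence $y$ with $P_\lambda^h(D)y\le0$ for large $k$. Here
$\lambda$ stays in a compact subset of $]\sigma_c^2,\gamma^2[$ independent of
$h$. This inequality reads $c_0y_{k+1}-c_1y_k+c_2y_{k-1}\le0$, with
$$
c_0=1+h\gamma,\qquad c_1=2+h\gamma-h\lambda(h+\beta),\qquad
c_2=1-h\lambda\beta .
$$
We have $c_1^2-4c_0c_2=h^2((\gamma+\beta\lambda)^2-4\lambda)+O(h^3)<0$. The
positive ratios $s_k=y_k/y_{k-1}$ would satisfy
$$
c_0s_{k+1}\le c_1-\frac{c_2}{s_k}\le c_0s_k-\bigl(2\sqrt{c_0c_2}-c_1\bigr),
$$
which is impossible.

Finally, the exponential rates of the rescaling and of the free brake change by
$O(h)$, and the comparisons used in \eqref{rates} and \eqref{tau} are strict.
So \eqref{M} holds in the form $V_{2,k}\le M(1+h\gamma)^k(1+h\sigma_0)^{-k}$,
and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

% ============================================================================
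\section{Finitely Many Transitions for $\beta\gamma\ge1$}
\label{sec:finite}

The data in this section are real unless stated otherwise.

\subsection{Reduction at an Accumulation of Transitions}
\label{sec:reduction}

Suppose that transitions accumulate on one side of $t_*\in[0,+\infty]$. We work
on this side, and ``eventually'' means ``close enough to $t_*$''. Let
$I\ne\varnothing$ be the set of indices for which the sign of $\ip{b_i}v$ is
not eventually constant. Let $E$ be the intersection of the hyperplanes
$b_i^\perp$ for which this sign is eventually zero. Projection of \eqref{IH} on
$E$ gives, eventually,
\begin{equation}
\label{reduced}
\dot v\in g-\partial\psi(v)\quad\text{in }E,\qquad
\psi(v)=\sum_{i\in I}|\ip{b_i}v|,\qquad
g=\bar g-\gamma v-\Pi_EQ(x+\beta v).
\end{equation}
Here $\bar g$ is constant and $\Pi_E$ is the orthogonal projection on $E$. Let
$L=\{v\in E:\psi(v)=0\}$, and let $w$ be the component of $v$ orthogonal to
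$L$. For $i\in I$, the function $\ip{b_i}v=\ip{b_i}w$ takes both zero and
nonzero values arbitrarily close to $t_*$. This has two consequences.

\begin{enumerate}
\item[(R1)] There is no positive function $\rho$ such that $w/\rho$ has a
nonzero limit at $t_*$. Otherwise some $\ip{b_i}w$, $i\in I$, would eventually
be nonzero.
\item[(R2)] Suppose that $p\in\partial\psi(0)$ and that $v$ eventually lies in
$K=\{\psi=\ip p\cdot\}$. Write $p=\sum_{I}s_i\Pi_Eb_i$ with $|s_i|\le1$. No
$b_i$, $i\in I$, vanishes on $K$. Hence $s_i=\pm1$, and
$K=\{v\in E:s_i\ip{b_i}v\ge0,\ i\in I\}$ has nonempty interior in $E$. We have
$\dot v\in g-p-N_K(v)$. Moreover, $v$ does not eventually lie in a proper face
of $K$, because such a face is contained in some $b_i^\perp$, $i\in I$.
\end{enumerate}

Accumulation at a finite time is excluded for all values of the parameters.
Non-Zeno statements of this kind go back to \cite{SP}, and we use this one only
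as a tool. A proof for the present system is in Appendix~\ref{app}.

\begin{lemma}
\label{lem:local}
Under Assumption~\ref{ass}, every bounded time interval contains finitely many
transitions.
\end{lemma}

\subsection{A Monotonicity Formula}

Consider a solution of the cone problem \eqref{CP} with locally finitely many
changes of face. For $\sigma\ge0$, set
$$
S=Q^{1/2},\qquad u=e^{\sigma t}v,\qquad\eta=e^{\sigma t}Sz .
$$
Then
\begin{equation}
\label{frame}
\dot\eta=\sigma\eta+Su,\qquad\dot u\in G-N_K(u),\qquad
G=-(\gamma-\sigma)u-\beta Qu-S\eta .
\end{equation}
While $u$ lies in the relative interior of one face, $\dot u=\Pi G$, where
$\Pi$ is the projection on the span of that face. Define
\begin{align*}
\mathcal G&=\frac{\gamma-\sigma}2\norm u^2+\frac\beta2\norm{Su}^2
+\ip\eta{Su}+\frac\sigma2\norm\eta^2,\\
\E_\sigma&=\norm{\dot u}^2+(1-2\beta\sigma)\norm{\dot\eta}^2
-(\gamma-\beta\sigma^2)\,\mathcal G .
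\end{align*}
The dissipation of $\E_\sigma$ involves the polynomial \eqref{Delta}.

\begin{proposition}
\label{prop:mono}
The function $\E_\sigma$ has only downward jumps. Between changes of face,
\begin{equation}
\label{mono}
\dot\E_\sigma=-\Delta(\sigma)\bigl(\norm{\dot u}^2+\norm{\dot\eta}^2\bigr)
-2\beta\norm{\ddot\eta}^2,\qquad
|\E_\sigma|\le C\bigl(\norm{\dot u}^2+\norm{\dot\eta}^2\bigr).
\end{equation}
\end{proposition}

\begin{proof}
On a face, $\frac12\frac d{dt}\norm{\dot u}^2=\ip{\dot G}{\dot u}$. Substituting
$S\dot u=\ddot\eta-\sigma\dot\eta$ gives
$$
\frac12\frac d{dt}\bigl(\norm{\dot u}^2+(1-2\beta\sigma)\norm{\dot\eta}^2\bigr)
=-(\gamma-\sigma)\norm{\dot u}^2+(\sigma-\beta\sigma^2)\norm{\dot\eta}^2
-\beta\norm{\ddot\eta}^2 .
$$
When $u$ is restricted to the span of the face, the gradient of the quadratic
form $\mathcal G$ is $(-\dot u,\dot\eta)$. Hence
$\dot{\mathcal G}=-\norm{\dot u}^2+\norm{\dot\eta}^2$, and the identity
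follows. In finite dimension, a quadratic form is bounded in absolute value by
a multiple of the squared norm of its gradient. As there are finitely many
faces, the inequality follows too.

At a change of face, only $\dot u$ can jump. Its one-sided values satisfy
$G-\dot u^-\in N_K(u)$, while $\dot u^+$ is tangent to $K$ at $u$. Thus
$\norm{\dot u^+}^2=\ip G{\dot u^+}\le\ip{\dot u^-}{\dot u^+}$, and
$\norm{\dot u^+}\le\norm{\dot u^-}$.
\end{proof}

\subsection{Finiteness and Decidability}

We use the formula to remove the leading mode of the solution repeatedly.

\begin{theorem}
\label{thm:finite}
Under Assumption~\ref{ass}, suppose that $\beta\gamma\ge1$. Then every solution
of \eqref{IH} has finitely many transitions on $[0,+\infty[$.
\end{theorem}

\begin{proof}
Otherwise, by Lemma~\ref{lem:local}, transitions accumulate at $t_*=+\infty$.
In \eqref{reduced}, both $v$ and $g$ converge. By the averaging observation,
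(R2) applies with $p=\lim g$. Thus $z=x-x_\infty$ eventually solves the cone
problem in $E$, with the cone $K$ of (R2) and the compression of $Q$ to $E$,
which we still call $Q$.

Let $\mathcal F$ be the set of solutions of this cone problem, on a fixed
half-line, that tend to zero and have the given component $w$. They all have
the same changes of face. Call \emph{free} a solution with zero reaction that
takes values in $L$ and tends to zero. Since $K+L=K$, subtracting a free
solution from a member of $\mathcal F$ gives a member of $\mathcal F$.

The \emph{exponent} of a member of $\mathcal F$ is
$$
\sigma=\sup\{s\ge0:\ e^{st}(Sz,v)\text{ is bounded}\}.
$$
Since $\ip\xi{\dot v}=0$, we have $\norm{\dot v}\le C\norm{(Sz,v)}$. As $w$ is
not identically zero, this gives $\norm{(Sz,v)}\ge ce^{-Ct}$, so $\sigma$ is
finite. We shall prove that $P_q(-\sigma)=0$ for some eigenvalue $q$ of $Q$,
and that $\mathcal F$ has a member with a larger exponent. This is a
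contradiction, because there are finitely many such roots.

Use \eqref{frame} with this $\sigma$. Then $(u,\eta)$, and hence $\E_\sigma$,
grows more slowly than every exponential. Suppose that a function
$\mathcal N\ge0$ satisfies
\begin{equation}
\label{dich}
\dot\E_\sigma\le-c\,\mathcal N^2,\qquad|\E_\sigma|\le C\mathcal N^2 .
\end{equation}
If $\E_\sigma$ took a negative value, $-\E_\sigma$ would grow exponentially. So
$\E_\sigma$ is nonnegative and decays exponentially. The same is then true of
$\int_t^{t+1}\mathcal N^2$, and hence of $\int_t^\infty\mathcal N$.

\emph{Convergence when $\Delta(\sigma)>0$.} By Proposition~\ref{prop:mono},
\eqref{dich} holds with $\mathcal N=\norm{(\dot u,\dot\eta)}$. Hence $(u,\eta)$
converges exponentially fast.

\emph{Convergence when $\Delta(\sigma)=0$.} Since
$\beta\Delta(\sigma)=(1-\beta\sigma)^2+\beta\gamma-1$, the only remaining case
is $\beta\gamma=1$ and $\sigma=\gamma$. Then
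$$
G=-\beta S\dot\eta,\qquad
\ddot\eta=(\gamma\,\Id-\beta S\Pi S)\dot\eta,\qquad
\E_\sigma=-\beta\ip{(\gamma\,\Id-\beta S\Pi S)\dot\eta}{\dot\eta}.
$$
So \eqref{dich} holds with $\mathcal N=\norm{\ddot\eta}$. Hence $\dot\eta$
converges exponentially fast to some $\zeta$, and $G$ to
$G_\infty=-\beta S\zeta$.

Let $a$ be the projection of $G_\infty$ on $K$. The function $ta$ solves
$\dot u\in G_\infty-N_K(u)$, so $u-ta$ is bounded by monotonicity. By (R1),
$a\in L$. Then $u-ta$ solves the same inclusion as $u$ with the force $G-a$,
whose limit lies in $K^\circ$. Lemma~\ref{lem:ident} and (R2) force
$G_\infty-a=0$. Dividing the first equation of \eqref{frame} by $t$ gives
$\gamma\zeta+Sa=0$ in the limit. Therefore $Qa=\gamma^2a$.

Since $P_{\gamma^2}(s)=(s+\gamma)^2$, the velocity $te^{-\gamma t}a$ defines a
free solution, for which $\dot\eta=\zeta$. After subtracting it, $\dot\eta$ and
$G$ decay exponentially, and so does $\dot u=\Pi G$. The new pair $(u,\eta)$
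thus converges exponentially fast.

\emph{Identification of the limit.} In both cases, let $(u_\infty,\eta_\infty)$
be the limit. If $\sigma=0$, the limit is zero, and exponential convergence
contradicts the definition of $\sigma$. So $\sigma>0$, and \eqref{frame} gives
$\eta_\infty=-Su_\infty/\sigma$. By (R1), $u_\infty\in L$. The averaging
observation and (R2) show that $G\to0$, that is,
$$
\bigl(\sigma^2\,\Id-\sigma(\gamma\,\Id+\beta Q)+Q\bigr)u_\infty=0 .
$$
Hence the velocity $e^{-\sigma t}u_\infty$ defines a free solution. Subtracting
it gives a member of $\mathcal F$ with exponent larger than $\sigma$. At least
one of the subtracted solutions must then be nonzero, so $P_q(-\sigma)=0$ for
an eigenvalue $q$ of $Q$.
\end{proof}

By Theorem~\ref{thm:main}, this conclusion fails for every rational pair with
$\beta\gamma<1$.

For the decision problem we use the theorem of Macintyre and Wilkie \cite{MW}:
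if Schanuel's conjecture holds, the first-order theory of
$\R_{\exp}=(\R,+,\cdot,<,\exp)$ is decidable. The use of this structure for
linear flows with real spectrum is standard for hybrid systems \cite{LPS}.

\begin{corollary}
Assume Schanuel's conjecture. There is an algorithm which, given rational data
satisfying Assumption~\ref{ass} with $\beta\gamma\ge1$ and a rational initial
pair, decides whether $\Tstop<+\infty$.
\end{corollary}

\begin{proof}
For a pattern $s$, let $E_s=\bigcap_{s_i=0}b_i^\perp$. On an interval with this
pattern,
$$
\dot v=-\gamma v-\Pi_{E_s}\bigl(Q(x+\beta v)+B^{\!\top}s\bigr).
$$
The exponents of this linear system are $0$ and the roots of $P_q$, where $q$
runs over the eigenvalues of the compression of $Q$ to $E_s$. They are real
algebraic numbers, because $(\gamma+\beta q)^2\ge4\beta\gamma q\ge4q$. So the
flow is effectively definable in $\R_{\exp}$.

For a list of patterns $s^0,\dots,s^k$, consider the following sentence. There
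are times $0=t_0<\dots<t_k<t_{k+1}=+\infty$ such that the concatenation of the
corresponding flows, from the given initial pair, has pattern $s^j$ and
satisfies \eqref{IH} on each $]t_j,t_{j+1}[$. By Theorem~\ref{thm:finite}, this
sentence is true for some list. Enumerate the lists until a true sentence is
found. By uniqueness it describes the solution, which stops if and only if
$s^k=0$.
\end{proof}

% ============================================================================
\section{Conclusion}

For linear structures with polyhedral dry friction, the boundary problem of
\cite{Adly} has different answers on the two sides of $\beta\gamma=1$. Below
this threshold, deciding whether a trajectory stops is at least as hard as the
halting problem, and the same is true for the proximal algorithm. At and above
it, each trajectory has a finite description.

Three questions are left open. The first concerns the scope of the
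construction. It uses a singular matrix $Q$, a friction set with corners, and
special initial data. We do not know whether undecidability persists for
positive definite $Q$ or for $B=\Id$, and we claim nothing about the potential
$r\norm\cdot$. The second is whether Schanuel's conjecture can be removed from
the decision procedure. The third is to find a counterpart of
Theorem~\ref{thm:finite} for the discrete iterates.

% ============================================================================
\appendix
\section{Proof of the Local Finiteness of Transitions}
\label{app}

We first describe the behavior of a solution near a zero.

\begin{lemma}
\label{lem:blow}
Let $\psi$ be a polyhedral norm or the indicator function of a polyhedral cone.
Let $w$ be Lipschitz on a one-sided neighborhood of $0$, with $w(0)=0$ and
$$
\dot w\in p+O(|t|^\alpha)-\partial\psi(w),\qquad\alpha>0 .
$$
Then either $w(t)/|t|$ has a nonzero limit, or $p\in\partial\psi(0)$ and
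$\psi(w(t))=\ip p{w(t)}$ for all small $|t|$.
\end{lemma}

\begin{proof}
Write $t=\varsigma e^{-s}$ with $\varsigma=\pm1$, and let $y(s)=w(t)/|t|$. Both
$y$ and $y'$ are bounded, and
$$
p-\varsigma y+\varsigma y'+O(e^{-\alpha s})\in\partial\psi(y).
$$
By the chain rule, the bounded function
$\psi(y)-\ip py+\frac\varsigma2\norm y^2$ has derivative
$\varsigma\norm{y'}^2+O(e^{-\alpha s})$. Hence $y'$ is square integrable, and
every cluster point $a$ of $y$ satisfies $p-\varsigma a\in\partial\psi(a)$. The
domain of $\psi$ is a finite union of relatively open cones on which $\psi$ is
linear. Projection on the span of such a cone shows that it contains at most
one solution $a$. The cluster set is thus finite and connected, so $y$
converges.

If the limit is zero, then $p\in\partial\psi(0)$ and $w(t)=o(|t|)$. By
Lemma~\ref{lem:ident}, $\dist(w,K_p)$ decreases at rate at least $\kappa$ while
it is positive. For $t>0$ it is therefore zero. If it were positive at some
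$t<0$, it would be at least $\kappa|t|$ at time $2t$. For small $|t|$, this
contradicts $w=o(|t|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Suppose that transitions accumulate at a finite $t_*$, and use the notation of
Subsection~\ref{sec:reduction}. Then $w(t_*)=0$, and $\psi$ is a norm on
$E\cap L^\perp$. Apply Lemma~\ref{lem:blow} in this space, with $p$ the
corresponding component of $g(t_*)$. By (R1), the second alternative holds. By
(R2), we obtain a cone $K_1=K\cap L^\perp$, with nonempty interior in
$E\cap L^\perp$, such that
$$
\dot w\in g_1-N_{K_1}(w),\qquad\norm{\dot w}\le\norm{g_1}.
$$
Here $g_1$ is an affine function of $(x,v)$.

The pair $(x,v-w)$ solves an affine differential system with constant
coefficients and input $w$. Compare it with the analytic solution that has zero
input and the same value at $t_*$. This gives
$$
g_1(t)=b(t)+O(\max\norm w),
$$
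where $b$ is analytic and the maximum is taken between $t_*$ and $t$. It
follows that $\max\norm w\le C|t-t_*|\max\norm b$ near $t_*$. Since $w$ is not
eventually zero, $b$ is not identically zero. Hence, for some integer $k\ge0$
and some $p_1\ne0$,
$$
g_1(t)=|t-t_*|^k\bigl(p_1+O(|t-t_*|)\bigr).
$$
In the new time $|t-t_*|^k(t-t_*)/(k+1)$, Lemma~\ref{lem:blow} applies to the
indicator of $K_1$, with $p=p_1$ and $\alpha=1/(k+1)$. Its first alternative
contradicts (R1). Its second alternative confines $w$ to the proper face
$K_1\cap p_1^\perp$, which contradicts (R2).
\end{proof}

% ============================================================================
\end{document}
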